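# SHARP ASYMPTOTICS FOR THE LENGTH-BIASED SURVIVOR FUNCTION UNDER INFORMATIVE LOSS TO FOLLOW-UP AT A BOUNDED RATE

Claude

*Autonomous unpublished manuscript*

Unconditional inference from a prevalent cohort with constant incidence assumes that the residual censoring time is independent of the current and residual lifetimes. We let it depend on both in an unknown way. We require only that a subject who dies at a small follow-up time $r$ be lost beforehand with probability at most $Kr$, where $K$ is known. This holds if no subject's dropout hazard exceeds $K$. Near a continuous lifetime distribution whose density is locally continuous and positive, the minimax rate for the length-biased survivor function at a point, from $k$ subjects, is then $k^{-3/7}$. Neither the cross-section alone nor an analysis that leaves the incidence unspecified can improve on $k^{-1/3}$. We find the exact asymptotic length of the shortest equal-tailed confidence interval, which is proportional to $K^{1/7}$. We also find the exact minimax constant for a weighted uniform error on compact intervals, where the rate is $(\log k/k)^{3/7}$. Explicit procedures attain both constants, and our confidence band has finite-sample coverage for every lifetime distribution. A sharp pointwise result holds for the incident-case survivor function too, if the density is also continuous and positive at the origin. With $Kr^\gamma$ in place of $Kr$, the exponent $3/7$ becomes $(2\gamma+1)/(4\gamma+3)$.

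*AMS subject classifications.* Primary 62G20; secondary 62N02, 62G15.

*Key words and phrases.* Prevalent cohort, length-biased sampling, dependent censoring, minimax constant, confidence band.

**1. Introduction.** A prevalent cohort study recruits people who already have a disease, records the time $A$ since onset, and follows each of them until the residual lifetime $R$ or a residual censoring time $C$ runs out. When nothing is assumed about incidence, one conditions on the values of $A$ [25]. When incidence is constant (*stationarity*), the lifetimes $X=A+R$ have the length-biased distribution $G$, and one can use Vardi's unconditional nonparametric maximum likelihood estimator (NPMLE) [23]. Its large sample theory was developed by Vardi and Zhang [24] for multiplicative censoring and by Asgharian and Wolfson [3] for cohorts with follow-up; see also [2, 9]. With $k$ subjects both approaches have the rate $k^{-1/2}$, and the reward for stationarity is a smaller variance.

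Asgharian and Wolfson stress that censoring in this design is informative, because $A+R$ and $A+C$ share the term $A$. They assume, however, that $C$ is independent of $(A,R)$. This paper asks what follow-up is worth when the residual censoring is informative as well. Three situations should be kept apart.

(i) $C$ is independent of $(A,R)$, as in [3].

(ii) $C$ depends on $(A,R)$ in an unknown way, but losses take time. For instance, the dropout hazard of every subject is at most $K$.

(iii) Some subjects are lost at recruitment, with a probability that depends on $(A,R)$ in an unknown way, and the rest are followed until death. This is the informative version of multiplicative censoring.

Our subject is (ii). Let $f$ be the density of $A$ and $\lambda$ the incident-case hazard, assumed continuous and positive near $t>0$. We show that the shortest confidence interval for $G(t)$ with error probability $\alpha$ in each tail has asymptotic half-length

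$$
t\left(\frac{343}{972}\,\frac{K\lambda(t)^2f(t)^4z^6}{k^3}\right)^{1/7},\qquad z=\Phi^{-1}(1-\alpha). \tag{1.1}
$$

The same expression with $z^2=\frac27\log k$ gives the minimax uniform error on a compact interval. In contrast, the rate is at best $k^{-1/3}$ if the follow-up is discarded, if stationarity is given up, or if (ii) is replaced by (iii). Under informative loss, therefore, unconditional inference improves the rate of convergence itself.

The dementia study that motivates [3] illustrates the issue. Few of its subjects were lost. But a loss in such a cohort, caused perhaps by a move into care, may well signal approaching death. An investigator who cannot model this dependence may still be willing to bound the dropout rate. By (1.1) a generous bound is cheap, since $K$ must be multiplied by 128 to double the length of the interval.

Earlier work offers two routes. The first is the theory of dependent censoring. For an incident cohort the lifetime distribution is not identified [21]. One obtains bounds or sensitivity ranges that do not shrink with the sample size [15, 17, 18], unless one adds structure such as a copula model or covariate restrictions [4, 8, 20]. Identification from behavior near time zero appears in [8]. The second route ignores the follow-up and uses the fact that $f$ is proportional to the survivor function [10, 22]. This is valid under any censoring, and without further smoothness it has the rate $k^{-1/3}$ of the Grenander estimator [16]. That is the best previous rate for (ii) known to us.

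Matching a linear estimator to a least favorable pair follows Donoho and Liu [6] and Donoho [5]; see also [1]. The passage to exact uniform constants follows Korostelev [11] and Korostelev and Nussbaum [12]. Dümbgen [7] built bands from kernels whose bias has a known sign, and our kernel solves an extremal problem of Sz.-Nagy's type [19]. What the present problem requires in addition is a suitable combination of current lifetimes with early deaths, and dropout mechanisms that conceal a change in survival without disturbing the observed censoring times.

Section 2 sets out the model, and Section 3 gives an overview and the master inequality. Sections 4 and 5 treat uniform and pointwise inference. Section 6 proves optimality and covers the incident-case survivor function. Section 7 deals with the other sampling schemes, and Section 8 concludes.

**2. Preliminaries and the model.**

2.1. *Preliminaries.* Let $F_U$ be the incident-case lifetime distribution on $(0,\infty)$, with survivor function $S_U$ and finite mean $\mu$. Under stationarity $X$ has distribution $dG(x)=x\,dF_U(x)/\mu$, and given $X$ the current lifetime $A$ is uniform on $(0,X)$. Thus $A$ and $R$ each have density $f=S_U/\mu$, and

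$$
\bar G(t):=1-G(t)=tf(t)+P(A>t),\qquad S_U(t)=f(t)/f(0). \tag{2.1}
$$

Where $F_U$ has a density, put $q=-f'$ and $\lambda=q/f$. There $(X,R)$ has joint density $q(x)$ on $0<r<x$. The data are $k$ independent copies of $(A,V,\delta)$, where $V=R\wedge C$ and $\delta=1\{R\le C\}$.

2.2. *Informative loss at a bounded rate.* Fix known constants $K,\gamma,r_0>0$ with $Kr_0^\gamma\le1/2$. The model $\mathcal M$ consists of all laws of $(A,R,C)$ as above such that

$$
P(\delta=0\mid A,R)\le KR^\gamma\quad\text{a.s. on }\{R\le r_0\}. \tag{2.2}
$$

Nothing is assumed about subjects with $R>r_0$, and the study may end at any time after $r_0$. Let $\mathcal M^*\subset\mathcal M$ consist of the laws for which

$$
\text{the hazard of $C$ at $v$, given $(A,R)$, is at most }K\gamma v^{\gamma-1}\text{ for all }v>0. \tag{2.3}
$$

We prove upper bounds in $\mathcal M$ and lower bounds in $\mathcal M^*$. A bounded dropout hazard is the case $\gamma=1$. Condition (2.2) excludes the independent atom of $C$ at zero that appears in [3]. Subjects lost in that way can be discarded at the outset, without affecting the rates.

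2.3. *Neighborhoods and constants.* Coverage statements will hold on all of $\mathcal M$. For statements about accuracy, fix a continuous lifetime distribution $F_0$, with associated functions $f_0$ and $q_0$. Let $J\subset[0,\infty)$ be a finite union of compact intervals on which $f_0>0$ and $q_0$ is continuous and positive. Let $I\subset(0,\infty)$ be a compact interval of positive length in the interior of $J$.

Write $\mathcal M_\varepsilon$ for the laws in $\mathcal M$ such that $F_U$ has a density on $J$ and $|f-f_0|+|q-q_0|\le\varepsilon$ there. Put $\mathcal M^*_\varepsilon=\mathcal M_\varepsilon\cap\mathcal M^*$. A *local sequence* is a sequence of laws $P_k\in\mathcal M_{\varepsilon_k}$ with $\varepsilon_k\to0$. Its censoring mechanisms may vary freely with $k$, subject to (2.2).

Set

$$
s=2\gamma+1,\qquad \varrho=\frac{s}{2s+1},\qquad z_k^2=\frac{2\log k}{2s+1}.
$$

For $t\in I$ and $z>0$, with $f,q,\lambda$ evaluated at $t$ under $F_0$, define

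$$
\begin{aligned}
B&=\frac{Kq}{2s}\left(\frac{\lambda}{s(s-1)}\right)^{\gamma},&
h&=\left(\frac{(s+1)(2s+1)fz^2}{4sB^2k}\right)^{1/(2s+1)},\\
c&=\frac{\lambda h^2}{s(s-1)},& \Delta&=\Delta(t,z)=Bh^s .
\end{aligned}\tag{2.4}
$$

Then $\Delta$ is proportional to $(z^2/k)^\varrho$, and $t\Delta$ equals (1.1) when $\gamma=1$. We shall use the identities

$$
Kqhc^\gamma=2s\Delta,\qquad \frac{4s}{(s+1)(2s+1)}\,\frac{\Delta^2h}{f}=\frac{z^2}{k}. \tag{2.5}
$$

Uniform errors are measured by $\|u\|_k=\sup_{t\in I}|u(t)|/\{t\Delta(t,z_k)\}$.

**3. Asymptotics: general overview and master inequality.** By (2.1), the task is to estimate $f(t)$. Smoothing the current lifetimes over a window of width $h$ gives a variance of order $1/(kh)$. The smoothing error is an integral of $q$ over that window, and it can be estimated from the deaths seen in the first $c$ units of follow-up. This correction has variance of order $h/(kc)$, and informative loss biases it by $O(hc^\gamma)$. The choice $c\asymp h^2$ balances the two variances and leaves a bias of order $h^s$, as though $f$ had $s$ derivatives.

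The first lemma gives the bias a known sign. Write $\psi_+$ and $\psi_-$ for the positive and negative parts of $\psi$.

LEMMA 1 (Master inequality). *Let $\phi(a)$ and $\psi(x,r)$ be bounded and measurable, with $\psi=0$ for $r>r_0$. Put $\chi(x)=\int_0^x\phi(a)\,da+\int_0^x\psi(x,r)\,dr$ and*

$$
W^\pm=\phi(A)+\delta\left\{\psi(X,R)\pm\frac{KR^\gamma}{1-KR^\gamma}\,\psi_\pm(X,R)\right\}.
$$

*Then $W^\pm$ are observable, $|W^\pm|\le M:=\sup|\phi|+2\sup|\psi|$, and under every law in $\mathcal M$,*

$$
EW^-\le\frac1\mu\int\chi\,dF_U\le EW^+ .
$$

PROOF. Given $X$, both $A$ and $R$ are uniform on $(0,X)$. Hence

$$
E\{\phi(A)+\psi(X,R)\}=E\{\chi(X)/X\}=\mu^{-1}\int\chi\,dF_U.
$$

The factor multiplying $\delta$ in $W^+$ is $\psi_+/(1-KR^\gamma)-\psi_-$. Since $1-KR^\gamma\le E(\delta\mid A,R)\le1$ where $\psi\neq0$, we get $E(W^+\mid A,R)\ge\phi+\psi$. The argument for $W^-$ is symmetric. □

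For $c\le r_0$ and $h+c\le t$, let $w(x)=(1-|x-t|/h)_+$ and

$$
\phi(a)=\frac{s+1}{2h}\,w(a)^s,\qquad
\psi(x,r)=\operatorname{sgn}(x-t)\,\frac{\gamma+1}{2\gamma c}\Big\{w(x)^{2\gamma}-(r/c)^\gamma\Big\}_+, \tag{3.1}
$$

with $\operatorname{sgn}0=-1$. Then

$$
\int_0^x\psi(x,r)\,dr=\tfrac12\operatorname{sgn}(x-t)\,w(x)^{s+1}=1\{x>t\}-\int_0^x\phi(a)\,da .
$$

The resulting statistics $W_t^\pm$ therefore satisfy $EW_t^-\le f(t)\le EW_t^+$ for every $F_U$. Put $W_t=(W_t^++W_t^-)/2$.

To choose $h$ and $c$, put $b=1/\log k$ and set aside $\lfloor bk\rfloor$ subjects as a pilot sample. Estimate $f(t)$ and $q(t)$ by the pilot averages of

$$
b^{-1}1\{t<A\le t+b\}\qquad\text{and}\qquad b^{-2}\delta\,1\{t<A\le t+b,\ V\le b\}.
$$

Truncate both to $[b,1/b]$ and insert them in (2.4). If the resulting pair violates $c\le r_0$ or $h+c\le t$, which cannot happen for large $k$, replace it by a fixed pair that does not. Let $\mathbb P_n$ denote averaging over the remaining $n\sim k$ subjects.

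We always argue conditionally on the pilot sample. Along a local sequence the pilot estimates are uniformly consistent on $I$, by the Dvoretzky–Kiefer–Wolfowitz inequality. In proofs about local sequences we may therefore treat the chosen $h$ and $c$ as nonrandom and uniformly asymptotic to (2.4).

LEMMA 2. *Let $z$ be fixed or equal to $z_k$, and put $\sigma^2=k(2\varrho\Delta/z)^2$. Along a local sequence, uniformly in $t\in I$,*

$$
E(W_t^+-W_t^-)\sim2(1-2\varrho)\Delta,\qquad Mz^2/k=O(h^{2\gamma}\Delta), \tag{3.2}
$$

*and the second moments and variances of $W_t^+$, $W_t^-$ and $W_t$ are all asymptotic to $\sigma^2\asymp1/h$. If $C$ is independent of $(A,R)$, then also $EW_t-f(t)=o(\Delta)$.*

PROOF. Direct integration gives

$$
\iint|\psi|r^\gamma=\frac{hc^\gamma}{s(2s+1)},\qquad
\int\phi^2=\frac{(s+1)^2}{2(2s+1)h},\qquad
\iint\psi^2=\frac{(s+1)h}{2s(2s+1)c}.
$$

On the support of $\psi$, the density of observed deaths is $q_0(t)+o(1)$. Hence $E(W_t^+-W_t^-)\sim Kqhc^\gamma/\{s(2s+1)\}$. By (2.5) this equals $2\Delta/(2s+1)=2(1-2\varrho)\Delta$.

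The means and the cross term $E|\phi\psi|$ are $O(1)$. The second moments and variances are thus asymptotic to

$$
f\int\phi^2+q\iint\psi^2=\frac{s(s+1)f}{(2s+1)h}=\sigma^2,
$$

by (2.4) and (2.5). Next, $M\asymp h^{-2}$ and $z^2/k\asymp\Delta^2h$, which gives the second part of (3.2).

Under independence, $EW_t-f(t)=\iint\psi(x,r)q(x)\nu(r)\,dr\,dx$ for a function $\nu(r)=O(r^\gamma)$ that does not involve $x$. As $\psi$ is odd in $x-t$, we may replace $q(x)$ by $q(x)-q_0(t)=o(1)$. The integral is then $o(hc^\gamma)=o(\Delta)$. □

**4. A confidence band and its uniform accuracy.** We use the empirical Bernstein inequality of Maurer and Pontil ([14], Theorem 4) in the following weakened form. If $|Z|\le M$, $n\ge2$ and $x>0$, then with probability at least $1-2e^{-x}$,

$$
EZ-\mathbb P_nZ\le \operatorname{rad}(Z,x):=\left(\frac{2x\,\mathbb P_nZ^2}{n-1}\right)^{1/2}+\frac{5Mx}{n-1}.
$$

For any pair $Z^\pm$ from Lemma 1, the interval

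$$
\big[\,\mathbb P_nZ^--\operatorname{rad}(Z^-,x),\ \ \mathbb P_nZ^++\operatorname{rad}(Z^+,x)\,\big] \tag{4.1}
$$

therefore misses $\mu^{-1}\int\chi\,dF_U$ with probability at most $4e^{-x}$.

Fix $\alpha\in(0,1)$ and take $z=z_k$. Divide $I$ into $N=\lceil k^{1/(2s+1)}\rceil$ equal cells, and each cell into $k$ equal pieces. Suppose $v$ lies in the piece $[u,u')$ of the cell with left endpoint $t$, the last piece of $I$ being closed. Write

$$
\bar G(v)=v\big[f(t)-\{f(t)-f(v)\}\big]+P(A>v), \tag{4.2}
$$

and bound the three unknowns as follows.

1. For $f(t)$, use (4.1) with $W_t^\pm$ and $x=\log(12N/\alpha)$.
2. For $f(t)-f(u)$, use (4.1) with $x=\log\{12N(k+1)/\alpha\}$ and the pair $Z^\pm$ given by $\phi=0$ and $\psi=c^{-1}1\{t<X\le u,\ R\le c\}$. By monotonicity, the lower limit at $u$ and the upper limit at $u'$ bound $f(t)-f(v)$.
3. For $P(A>v)$, use $\mathbb P_n1\{A>v\}\pm\{\log(6/\alpha)/(2n)\}^{1/2}$.

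Substitution in (4.2) gives a band for $\bar G$. Denote its midpoint by $1-\check G$.

THEOREM 1. (a) *For every $k\ge8$ and every law in $\mathcal M$, the band contains $\bar G$ throughout $I$ with probability at least $1-\alpha$.*

(b) *Along every local sequence, its width at $v$ is $\{2+o_P(1)\}\,v\Delta(v,z_k)$ uniformly on $I$, and $\|\check G-G\|_k\le1+o_P(1)$.*

PROOF. (a) Each of the three steps fails somewhere with probability at most $\alpha/3$. For the first two this is a union bound. For the third it is the inequality of [13], by which the uniform error of an empirical distribution function exceeds $y$ with probability at most $2e^{-2ny^2}$.

(b) By Bernstein's inequality, for any collection of polynomially many variables $Z$, with probability tending to one and simultaneously,

$$
|\mathbb P_nZ-EZ|=O\big\{(EZ^2\log k/k)^{1/2}+\sup|Z|\log k/k\big\}. \tag{4.3}
$$

Apply this to $W_t^+-W_t^-$, which lies in $[0,2M]$, and to $(W_t^\pm)^2$. By Lemma 2, each of these averages is $1+o_P(1)$ times its expectation, uniformly over cells. Since $2\log(12N/\alpha)\sim z_k^2$, both radii in step 1 equal $\{2\varrho+o_P(1)\}\Delta$. That interval therefore has length $\{2+o_P(1)\}\Delta$ and midpoint $\mathbb P_nW_t+o_P(\Delta)$.

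A cell has length $o(h)$, because $h\asymp(\log k/k)^{1/(2s+1)}$. So in step 2,

$$
E(Z^+-Z^-)=o(hc^\gamma)=o(\Delta),\qquad E(Z^\pm)^2=o(h/c)=o(\sigma^2),\qquad |Z^\pm|\le2/c.
$$

Apply (4.3) to $Z^\pm$ and $(Z^\pm)^2$, and note that $f(u)-f(u')=O(1/k)$. Both limits in step 2 are then within $o_P(\Delta)$ of $f(t)-f(v)$, uniformly. Step 3 contributes $O_P(k^{-1/2})=o_P(\Delta)$. This proves the statement on the width, and shows that uniformly in $v$,

$$
G(v)-\check G(v)=v\{EW_t-f(t)\}+v(\mathbb P_nW_t-EW_t)+o_P(\Delta). \tag{4.4}
$$

By Lemmas 1 and 2, $|EW_t-f(t)|\le\{1-2\varrho+o(1)\}\Delta$. Also $M\Delta=o(\sigma^2)$, so Bernstein's inequality gives, for each $\varepsilon>0$,

$$
P\{|\mathbb P_nW_t-EW_t|>(1+\varepsilon)2\varrho\Delta\}\le2\exp\big[-\{(1+\varepsilon)^2+o(1)\}z_k^2/2\big]=o(1/N).
$$

Thus the second term of (4.4) has norm at most $2\varrho+o_P(1)$, and the result follows. □

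This protection need not cost anything when censoring is in fact independent. Let $\widehat G$ be any estimator of $G$ that is a distribution function; the NPMLE is the natural choice. Let $\widehat G_0$ be the same estimator computed from the pilot sample, and fix $\varepsilon>0$. Put $G^\dagger=\widehat G$ if

$$
\sup_I|\widehat G-\widehat G_0|\le k^{-1/2}\log k\qquad\text{and}\qquad\|\check G-\widehat G_0\|_k\le2\varrho+\varepsilon, \tag{4.5}
$$

where the norm is computed with the pilot estimate of $\Delta$. Otherwise put $G^\dagger=\check G$.

COROLLARY 1. (a) *Along every local sequence, $\|G^\dagger-G\|_k\le1+\varepsilon+o_P(1)$.*

(b) *Consider a law in $\mathcal M$ with lifetime distribution $F_0$, under which $C$ is independent of $(A,R)$ and $\sup_I|\widehat G-G|=O_P(k^{-1/2})$. Then $P(G^\dagger=\widehat G)\to1$.*

PROOF. (a) Given the pilot sample, choose $v$ at which the supremum defining $\|\widehat G_0-G\|_k$ is attained to within $1/k$. At this single point the second term of (4.4) is $O_P(\Delta/z_k)=o_P(\Delta)$. The normalized error of $\check G$ at $v$ is therefore at most $1-2\varrho+o_P(1)$. When (4.5) holds, it follows that $\|\widehat G_0-G\|_k\le1+\varepsilon+o_P(1)$. The same bound then holds for $\widehat G$, since $k^{-1/2}\log k=o(\Delta)$. When (4.5) fails, use Theorem 1.

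(b) We have $\sup_I|\widehat G_0-G|=O_P\{(\log k/k)^{1/2}\}$. The last assertion of Lemma 2 and (4.4) give $\|\check G-G\|_k\le2\varrho+o_P(1)$. So (4.5) holds with probability tending to one. □

**5. Confidence intervals at a point.** Fix $t\in I$ and $\alpha\in(0,1/2)$, and take $z=\Phi^{-1}(1-\alpha)$. Put

$$
Y^\pm=tW_t^\pm+1\{A>t\},\qquad M'=tM+1,\qquad \hat\sigma_\pm^2=\mathbb P_n(Y^\pm)^2+M'^2\log k/n,
$$

and define

$$
L=\mathbb P_nY^--z\hat\sigma_-/\sqrt n,\qquad U=\mathbb P_nY^++z\hat\sigma_+/\sqrt n .
$$

THEOREM 2. *The interval $[L,U]$ satisfies*

$$
\limsup_{k\to\infty}\ \sup_{P\in\mathcal M}\ \max\big[P\{\bar G(t)<L\},\,P\{\bar G(t)>U\}\big]\le\alpha . \tag{5.1}
$$

*Along every local sequence, $U-L=\{2+o_P(1)\}\,t\Delta(t,z)$.*

PROOF. We treat $U$; the argument for $L$ is the same. By Lemma 1 and (2.1), $\bar G(t)\le EY^+$. Take any sequence of laws and pilot samples. After passing to a subsequence, $n\operatorname{Var}(Y^+)/M'^2$ either stays bounded or tends to infinity.

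In the first case Chebyshev's inequality and the second term of $\hat\sigma_+^2$ give $P(EY^+>U)=O(1/\log k)$. In the second case Lindeberg's theorem applies to $\mathbb P_nY^+$, and $\mathbb P_n(Y^+)^2/E(Y^+)^2\to1$ in probability. Hence $\limsup P(EY^+>U)\le\alpha$. This proves (5.1).

Along a local sequence, Lemma 2 and (4.3) give $\mathbb P_n(Y^+-Y^-)=\{2(1-2\varrho)+o_P(1)\}t\Delta$ and $z\hat\sigma_\pm/\sqrt n=\{2\varrho+o_P(1)\}t\Delta$. Adding these gives the length. □

**6. Asymptotic optimality.** Our procedures ignore the censoring times and almost all of the deaths. We now show that nothing is lost by this.

Let $P_0$ be the law with lifetime distribution $F_0$ under which $C$ is independent of $(A,R)$ and

$$
S_C(v)=1-F_C(v)=\exp(-Kv^\gamma/2).
$$

The next lemma shows that informative loss can conceal a small change in the law of $(A,R)$, apart from its effect on $A$ and on very early deaths.

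LEMMA 3. *Fix $\eta\in(0,1)$. Let $H=H_k(A,R)$ satisfy $E_0H=0$, $\sup|H|=o(b^\gamma)$, and $H=0$ when $A>\max J$. Put*

$$
H_1=\operatorname{sgn}(H)\big(|H|-\tfrac12\eta KR^\gamma\big)_+,\qquad m(A)=\frac{E_0(H-H_1\mid A)}{P_0(V>b\mid A)},
$$

$$
\xi=\frac{\delta H_1}{S_C(R)}+m(A)1\{V>b\}.
$$

*For large $k$ there is a law satisfying* (2.3) *under which, relative to $P_0$, the pair $(A,R)$ has density $1+H$ and the observation $(A,V,\delta)$ has density $1+\xi$. Moreover, $\sup|\xi|\to0$ and*

$$
E_0\xi^2=\{1+o(1)\}\big[E_0H_1^2+E_0\{E_0(H\mid A)^2\}\big]. \tag{6.1}
$$

*These statements are uniform over functions $H$ with a common bound that is $o(b^\gamma)$.*

PROOF. See the Appendix. □

Let $h,c,\Delta$ now be exactly as in (2.4), and let $w$ be the tent function of Section 3. Let $\tilde w$ be the tent of height one supported on $[t+h,\,t+h+2h/b]$. Set

$$
\theta_t=\Delta\,(w^s-b\,\tilde w^s).
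$$

Then $\int\theta_t=0$, $\theta_t(t)=\Delta$ and $\sup|\theta_t'|=O(h^{2\gamma})$. For large $k$ the functions $f_0\pm\eta\theta_t$ are nonincreasing densities. They define stationary laws of $(A,R)$, whose densities relative to $P_0$ are $1\pm H$ with $H=-\eta\theta_t'(X)/q_0(X)$.

The map from $H$ to $\xi$ is odd. Lemma 3 thus gives laws $P_\pm$ with observed densities $1\pm\xi_t$, and for each $\varepsilon>0$ these laws eventually lie in $\mathcal M^*_\varepsilon$. By (2.1),

$$
\bar G_\pm(t)-\bar G_0(t)=\pm\eta t\Delta\{1+O(h)\}. \tag{6.2}
$$

LEMMA 4. *For $z$ fixed or equal to $z_k$, we have $kE_0\xi_t^2\sim\eta^2z^2$, uniformly in $t\in I$.*

PROOF. Since $E_0(H\mid A)=\eta\theta_t(A)/f_0(A)$,

$$
E_0\{E_0(H\mid A)^2\}\sim\eta^2\frac{2\Delta^2h}{(2s+1)f}.
$$

For the other term of (6.1), use

$$
\int_0^\infty\big(y-\tfrac12Kr^\gamma\big)_+^2\,dr=\frac{2\gamma^2}{(\gamma+1)s}\,y^2\left(\frac{2y}{K}\right)^{1/\gamma},\qquad y=\frac{|\theta_t'(x)|}{q_0(x)}.
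$$

On the support of $w$, (2.5) gives $y\sim s\Delta w^{2\gamma}/(hq)=\frac12Kc^\gamma w^{2\gamma}$. The support of $\tilde w$ is longer by the factor $1/b$, but there $y$ is smaller by the factor $b^2$, so its contribution is negligible. Hence

$$
E_0H_1^2\sim\eta^2q\,\frac{2\gamma^2}{(\gamma+1)s}\left(\frac{s\Delta}{hq}\right)^2c\,\frac{2h}{2s+1}
=\eta^2\frac{\gamma}{\gamma+1}\,\frac{2\Delta^2h}{(2s+1)f}.
$$

As $1+\gamma/(\gamma+1)=2s/(s+1)$, the claim follows from (6.1) and (2.5). □

THEOREM 3. *Let $0<\kappa<1$ and $\varepsilon>0$, and let $t,\alpha,z$ be as in Section 5. Infima are over all estimators.*

(a) *We have*

$$
\liminf_{k\to\infty}\ \inf_T\sup_{P\in\mathcal M^*_\varepsilon}\ \max_\pm P\big[\pm\{T-\bar G(t)\}>\kappa t\Delta(t,z)\big]\ge1-\Phi(\kappa z)>\alpha .
$$

(b) *If an interval $[L,U]$ satisfies* (5.1), *even with $\mathcal M^*_\varepsilon$ in place of $\mathcal M$, then*

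$$
\liminf_{k\to\infty} P_0\{U-L\ge2\kappa t\Delta(t,z)\}>0.
$$

(c) *We have $\inf_T\sup_{P\in\mathcal M^*_\varepsilon}P(\|T-G\|_k\ge\kappa)\to1$.*

Thus the constants in Theorems 1 and 2 cannot be reduced. For bands, apply (c) to the midpoint. Note that (b) concerns a fixed law under which censoring is actually independent.

PROOF. Choose $\eta\in(\kappa,1)$.

(a) The log likelihood ratios of $P_\pm$ to $P_0$ are $\pm\sum\xi_t-\frac12\{1+o(1)\}\sum\xi_t^2$, with sums over the sample. We have $E_0\xi_t=0$ and $\sup|\xi_t|\to0$. By Lemma 4, under $P_0$ the first sum is asymptotically $N(0,\eta^2z^2)$ and the second tends to $\eta^2z^2$. So $P_\pm$ are contiguous to $P_0$, and the smallest sum of error probabilities for testing $P_-$ against $P_+$ tends to $2\{1-\Phi(\eta z)\}$. Apply this to the test that chooses $P_+$ when $T\ge\bar G_0(t)$, use (6.2), and let $\eta\downarrow\kappa$.

(b) Suppose the probability tends to zero along a subsequence. By contiguity it does so under $P_\pm$ as well. Choose $P_+$ when $U\ge\bar G_+(t)$. Under $P_+$ this test errs with probability at most $\alpha+o(1)$. Under $P_-$, by (6.2), an error implies $L>\bar G_-(t)$ outside an event of vanishing probability. So this error too has probability at most $\alpha+o(1)$. That contradicts $1-\Phi(\eta z)>\alpha$.

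(c) Take $z=z_k$ and points $t_j\in I$ with spacing $(\max_Ih)\log^2k$. Their number is $\exp[\{1-o(1)\}z_k^2/2]$. For signs $\tau_j=\pm1$, apply Lemma 3 to the stationary law with $f=f_0+\eta\sum\tau_j\theta_{t_j}$.

The $\theta_{t_j}$ have disjoint supports, so the observed density is $1+\sum\tau_j\xi_{t_j}$. Each $\xi_{t_j}$ vanishes unless $A$ is within $O(c)$ of the support of $\theta_{t_j}$, so these functions have disjoint supports too. Because every $\theta_{t_j}$ integrates to zero, (6.2) holds at $t_j$ with sign $\tau_j$. An estimator with $\|T-G\|_k<\kappa$ therefore recovers all the signs.

Give the signs independent uniform priors. Replace the sample size by a Poisson variable with mean $k+k^{2/3}$, which exceeds $k$ with probability tending to one. The data on the different supports are now independent. Hence no rule recovers all the signs with probability greater than $\prod(1-p_j)$, where

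$$
p_j=\tfrac12E_0\min(\Lambda_j^+,\Lambda_j^-),\qquad \Lambda_j^\pm=\prod_{\text{sample}}(1\pm\xi_{t_j}).
$$

By Chebyshev's inequality and Lemma 4, under $P_0$ we have $\sum\xi_{t_j}=O_P(z_k)$ and $\sum\xi_{t_j}^2=\{\eta^2+o_P(1)\}z_k^2$, with probability bounds that do not depend on $j$. Thus $p_j\ge\exp[-\{\eta^2+o(1)\}z_k^2/2]$. Since $\eta<1$, we get $\sum p_j\to\infty$, and the product tends to zero. □

The incident-case survivor function requires $f(0)$ as well. Suppose $J$ contains an interval $[0,t_0]$ with $t_0>0$. Define $h$, $c$ and $\Delta(0,z)$ at the origin by (2.4), with $2z^2$ in place of $z^2$. For $u\in\{0,t\}$ put $d_u=\Delta(u,z)/f_0(u)$, and let

$$
D=\big\{d_0^{1/(1-\varrho)}+d_t^{1/(1-\varrho)}\big\}^{1-\varrho}.
$$

THEOREM 4. *Under this additional condition on $J$, there is an estimator $T$, not depending on $F_0$, such that along every local sequence and for either sign,*

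$$
\limsup_{k\to\infty} P\big[\pm\{T-\log S_U(t)\}>D\big]\le\alpha.
$$

*Conversely, Theorem 3*(a) *holds with $\log S_U(t)$ in place of $\bar G(t)$ and $D$ in place of $t\Delta(t,z)$.*

PROOF. Put $\pi_u=(d_u/D)^{1/(1-\varrho)}$, so that $\pi_0+\pi_t=1$. At the point $u$ we use $z\sqrt{\pi_u}$ in place of $z$, which gives $\Delta(u,z\sqrt{\pi_u})/f_0(u)=\pi_uD$. For the estimator, these constants are computed from the pilot sample.

Estimate $f(t)$ by $\mathbb P_nW_t$. To estimate $f(0)$, center the weights (3.1) at the point $c$, delete their left halves and double their right halves. Then $\chi(x)=1\{x>c\}$, so the target is $f(c)$. In the proof of Lemma 2 the expected gap is unchanged and the variance doubles, which the factor 2 in the definition at the origin offsets.

Add the average of $\delta1\{k^{-1/2}<X\le c\}/X$. This variable has second moment $O(\log k)$ and mean $f(0)-f(c)+O(k^{-1/2}+c^{1+\gamma})$, so it contributes an error $o_P(D)$.

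By Lindeberg's theorem, the relative error at $u$ is asymptotically normal. Its bias is at most $\{1-2\varrho+o(1)\}\pi_uD$ in absolute value, and its standard deviation is asymptotic to $2\varrho D\sqrt{\pi_u}/z$. The two summands have disjoint supports and bounded means, so the errors are asymptotically independent. Let $T$ be the logarithm of the ratio of the two estimates, defined arbitrarily if either is nonpositive. Up to $o_P(D)$, its error is asymptotically normal, with absolute bias at most $(1-2\varrho)D$ and standard deviation $2\varrho D/z$. This proves the first assertion.

For the converse, put $\theta_0=\Delta(w^s-\frac12b\tilde w^s)$ on $[0,\infty)$, with $w$ centered at zero, so that $\int_0^\infty\theta_0=0$. Apply Lemma 3 to $f_0\pm\eta(\theta_t-\theta_0)$. This moves $\log S_U(t)$ by $\pm\{\eta+o(1)\}D$. At the origin the integrals in Lemma 4 are halved, and the constraint $r<x$ affects only a range of $x$ of length $O(c)=o(h)$. Hence $kE_0\xi^2\to\eta^2z^2(\pi_0+\pi_t)=\eta^2z^2$, and the proof of Theorem 3(a) applies. □

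**7. The other sampling schemes.** The rate $k^{-\varrho}$ needs both stationarity and the gradual nature of the losses. In this section $G$ continues to denote the length-biased version of $F_U$.

THEOREM 5. *Fix $t\in I$ and $\varepsilon>0$, and restrict $F_U$ as in $\mathcal M_\varepsilon$. Let $\vartheta$ be either $S_U(t)$ or $G(t)$. In each of the following models there is $\kappa>0$ such that*

$$
\liminf_{k\to\infty}\ \inf_T\sup_PP(|T-\vartheta|\ge\kappa a_k)>0 .
$$

(a) *Unknown incidence, with $a_k=k^{-\gamma/(2\gamma+1)}$. The law of $(A,X)$ is proportional to $\iota(a)\,da\,dF_U(x)$ on $a<x$, where $\iota$ is infinitely differentiable and $|\iota-1|\le\varepsilon$. The censoring satisfies* (2.3).

(b) *Informative multiplicative censoring, with $a_k=k^{-1/3}$. Stationarity holds, $C\in\{0,\infty\}$, and $|P(C=0\mid A,R)-\beta|\le\varepsilon$ for a given $\beta\in(0,1)$. The same bound holds when only the current lifetimes are observed.*

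PROOF. In each case we give two laws whose values of $\vartheta$ differ by an amount of exact order $a_k$, and whose chi-square distance for one observation is $O(1/k)$. The distance for the whole sample is then bounded, so the sum of the testing errors stays away from zero.

(a) Let $\theta$ be infinitely differentiable, with $0\le\theta\le\theta(t)=1$ and support in a short interval around $t$. Put $f_1=f_0(1+a_k\theta)$, $S_U=f_1/f_1(0)$ and $\iota=1/(1+a_k\theta)$. If the interval is short enough, both choices of $\vartheta$ move by an amount of exact order $a_k$.

Relative to $P_0$, the pair $(A,R)$ has density $1+H=\iota(A)q_1(X)/q_0(X)$, where $q_1=-f_1'$ and the ratio is one off $J$. Then $H=O(a_k)$, and $E_0(H\mid A)=0$ because $\iota f_1=f_0$. Also $H_1$ vanishes unless $R=O(a_k^{1/\gamma})$, and $R$ has a bounded density. Lemma 3 gives $E_0\xi^2=O(a_k^{2+1/\gamma})=O(1/k)$.

(b) The first law has lifetime distribution $F_0$ and $P(C=0\mid A,R)=\beta$. For the second, let $\theta$ be smooth and compactly supported, with $\theta(0)=1$ and $\int\theta=0$. Put $f_1(x)=f_0(x)+\varepsilon'a_k\theta\{(x-t)/a_k\}$ and

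$$
P(C=\infty\mid A,R)=(1-\beta)\,\frac{f_1(A)}{f_0(A)}\,\frac{q_0(X)}{q_1(X)}.
$$

This law belongs to the model if $\varepsilon'$ is small. The likelihood ratio of an observation is $f_1(A)/f_0(A)$, whether or not it is censored. So the chi-square distance is $O(a_k^3)=O(1/k)$, with or without the follow-up. □

**8. Concluding remarks.** With a bounded dropout hazard, informatively censored follow-up is worth two derivatives. It gives, for a merely continuous lifetime density, the rate that the cross-section would give for a twice differentiable one. Only the first $O(k^{-2/7})$ time units of follow-up enter the pointwise statistic. Since the censoring times are never used, the procedures of Theorems 1, 2 and 4 also apply when deaths go unreported, provided (2.2) holds for the reported ones.

The results have limitations. The constants $K$ and $\gamma$ must be supplied, although overstating $K$ preserves coverage. An analyst prepared to assume more than $2\gamma+1$ derivatives of $S_U$ can obtain a faster rate from the current lifetimes alone. The bandwidth shrinks slowly, so the weights (3.1) need not be the best ones in samples of moderate size. Lemma 1 holds for arbitrary weights, which could be optimized numerically. We have not determined the exact constant for mean squared error, nor whether maximum likelihood over $\mathcal M$ attains the optimal rate.

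## APPENDIX

PROOF OF LEMMA 3. All perturbation terms are taken to be zero when $A>\max J$. The function $f_0$ is uniformly continuous and $f_0(\max J)>0$. Hence, uniformly on $\{A\le\max J\}$,

$$
P_0(R\le b\mid A)\to0,\qquad P_0(V>b\mid A)=S_C(b)P_0(R>b\mid A)\to1. \tag{A.1}
$$

Since $\sup|H|=o(b^\gamma)$, for large $k$ the function $H_1$ vanishes on $\{R\ge b\}$, and $\sup|m|=o(b^\gamma)$. In particular $\sup|\xi|\to0$. Define

$$
H_2=H-H_1-m(A)S_C(b)1\{R>b\},
$$

$$
\zeta=H_2\,\frac{1\{C<R\wedge b\}}{F_C(R\wedge b)},\qquad
\zeta'=\zeta-\frac{1\{R>b\}}{P_0(R>b\mid A)}\,E_0(\zeta\mid A,C).
$$

The term $\zeta$ assigns the concealed part of the perturbation to subjects who are lost early. The correction in $\zeta'$ cancels its effect on their censoring times. We show that the law of $(A,R,C)$ with density $1+\xi+\zeta'$ relative to $P_0$ has the stated properties.

*Size of the perturbation.* On $\{R>b\}$ we have $|\zeta|\le o(b^\gamma)/F_C(b)=o(1)$. On $\{R\le b\}$ we have $|H_2|=|H-H_1|\le\frac12\eta KR^\gamma$, so $|\zeta|\le\eta+o(1)$. By (A.1), $E_0(\zeta\mid A,C)=o(1)$ uniformly. Therefore

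$$
|\xi+\zeta'|\le\eta\,1\{C<R\le b\}+o(1)\quad\text{uniformly}, \tag{A.2}
$$

and the density is positive for large $k$.

*The law of $(A,R)$.* The definition of $m$ gives $E_0(H_2\mid A)=0$. Also $E_0(\zeta\mid A,R)=H_2$. Because $C$ is independent of $(A,R)$ under $P_0$,

$$
E_0\{E_0(\zeta\mid A,C)\mid A,R\}=E_0(\zeta\mid A)=E_0(H_2\mid A)=0.
$$

Hence

$$
E_0(\xi+\zeta'\mid A,R)=H_1+m(A)S_C(b)1\{R>b\}+H_2=H.
$$

As $E_0H=0$, we have a probability law, and it has the required marginal.

*The law of the observation.* We have $E_0(\zeta\mid A,C)=0$ when $C\ge b$, so $\zeta'$ vanishes unless $C<R$. By construction, $E_0(\zeta'\mid A,C)=0$. For every bounded function $\varphi$ it follows that

$$
E_0\{\varphi(A,V,\delta)\zeta'\}=E_0\{\varphi(A,C,0)\zeta'\}=0.
$$

Since $\xi$ is a function of the observation, the observed density is $1+\xi$.

*The dropout hazard.* Given $(A,R)$, the density of $C$ relative to $F_C$ is $(1+\xi+\zeta')/(1+H)$. By (A.2) this is at most $1+\eta+o(1)$, and it equals $1+o(1)$ on $[b,\infty)$. Since $F_C(b)\to0$, the conditional survivor function of $C$ is $\{1+o(1)\}S_C$ uniformly. The conditional hazard at $v$ is thus at most $\{1+\eta+o(1)\}\frac12K\gamma v^{\gamma-1}$. This gives (2.3) for large $k$.

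*The second moment.* The two terms of $\xi$ have disjoint supports. By (A.1),

$$
E_0\xi^2=\{1+o(1)\}\big[E_0H_1^2+E_0\{E_0(H-H_1\mid A)^2\}\big].
$$

The Cauchy–Schwarz inequality gives $E_0(H_1\mid A)^2\le P_0(R\le b\mid A)\,E_0(H_1^2\mid A)$. So $E_0\{E_0(H_1\mid A)^2\}=o(E_0H_1^2)$, and (6.1) follows. Every bound above depends on $H$ only through $\sup|H|$, which gives the uniformity. □
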